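# Lower bounds for pure dynamic programming in robust multi-item newsboy models with a budget constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how far the dynamic program of Vairaktarakis for robust newsboy models with discrete demand scenarios can be improved. For $n$ items, at most $k$ scenarios per item and budget $W$, it takes $O(nWk)$ operations, and it makes no use of the fact that the profits are essentially linear in the order quantities. We study *pure programs*: fixed recursions of additions and maxima that may be tailored to the scenarios and the budget, take the prices as input, and return an optimal order however ties are broken. For fixed $0<\varepsilon<1/2$ and large $W$, whenever $n\ge 6/\varepsilon+3$, $k\ge3$ and $W^{\varepsilon}\le nk\le W^{1-\varepsilon}$, there are instances on which every pure program needs $\Omega(nWk)$ maxima. This bound uses no complexity assumption and holds for absolute, deviation and relative robustness. For a fixed number $n\ge11$ of items and unrestricted $k$, we show that the best exponent of $W$ for pure programs lies between $2-4/(n-2)$ and $2-2/n$. Finally, an algorithm that is not pure takes $O(nW^{3/2}\log W)$ operations, so the restriction to pure programs cannot be dropped.

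*Keywords:* Inventory; Robust optimization; Dynamic programming; Tropical circuits; Lower bounds

## 1. Introduction

In this paper we consider a retailer who stocks $n$ items under a budget $W$ and knows, for each item, only a list of at most $k$ possible demands. Vairaktarakis [1] introduced this model with three robustness objectives. He showed that it is NP-hard, and solved it by a dynamic program with $O(nW)$ states and $O(k)$ transitions per state. Budgeted newsboy models with other kinds of partial demand information are treated in [2,3].

The recursion of [1] is the usual one for the multiple-choice knapsack problem (see [4]), where the $nk$ profits are unrelated numbers. The newsboy problem is much more special. After dominated quantities are removed, the profits of an item lie on a straight line, with at most one exception. This is what makes the interval version of the model solvable in linear time. It is therefore natural to expect that a better recursion can do without the factor $k$. For equally spaced scenarios it almost can, since binary splitting replaces $k$ by $\log k$.

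Earlier work does not settle the question. Recent algorithms for multiple-choice knapsack [5,6] are fast when the weights within a class have a small range, whereas our scenarios may range over the whole budget. The quadratic lower bounds for knapsack in [7,8] rest on the $(\min,+)$-convolution hypothesis, which has been refuted [9]. Unconditional bounds are available for recursions built from additions and maxima, known as pure dynamic programs or tropical circuits [10–12]. With unrelated profits, three classes already require $\Omega(W^2)$ operations, by the classical bounds for convolution [10,13]. In a related incremental model, about $nW$ subproblems are necessary for 0–1 knapsack [14]. These arguments use an independent input for every alternative, and they fail here: three newsboy items need only $O(W)$ operations (Theorem 1). We know of no earlier lower bound that is superlinear in $W$ for a bounded number of linear profits.

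We show that the expectation above is wrong for pure programs. When there are enough items, $k\ge3$, and $nk$ lies between $W^\varepsilon$ and $W^{1-\varepsilon}$, the recursion of [1] is optimal up to a factor that depends only on $\varepsilon$. This remains true if the program is designed with full knowledge of the scenarios, may split order quantities into pieces, and pays nothing for additions. A constant number of items suffices. Linearity does give a saving when $n$ is fixed, and we determine its order: the best exponent of $W$ is $2-\Theta(1/n)$.

The main difficulty is that a linear objective selects only extreme orders, so that a program may ignore all the others. We need scenarios for which a constant fraction of the $nWk$ transitions remain necessary. We obtain them by placing the leading digits of the scenario values on a parabola and the middle digits on randomly shifted copies of a sphere. The use of digits on a sphere goes back to Behrend [15]. Our covering argument adapts the method of Jerrum and Snir [10] and the thin sets of Gashkov and Sergeev [16]. The two algorithms use known devices, namely meeting in the middle [17] and Kosaraju's combination of sorting with the fast Fourier transform [18].

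## 2. Problem formulation and basic results

We follow the notation of [1].

| Symbol | Meaning |
|---|---|
| $n,\ W$ | number of items, budget |
| $c_i>0$ | unit cost of item $i$ |
| $r_i>c_i,\ s_i\le c_i,\ l_i\ge0$ | unit revenue, salvage value and cost of lost sales |
| $w_i$ | the margin $r_i-c_i+l_i$ |
| $D(i)$ | the positive demand scenarios of item $i$, with $\lvert D(i)\rvert\le k$ |
| $\underline D_i,\ \overline D_i$ | the smallest and the largest scenario |

An *instance* consists of the costs, the scenario sets and the budget. We assume that $W$ and all $c_iq$ with $q\in D(i)$ are integers, and that $\sum_ic_i\underline D_i\le W$. The numbers $(r_i,s_i,l_i)_{i\le n}$ form a *price vector*.

Each objective of [1] separates over the items. After changing the sign of the two regrets, the problem is

$$\max\ z_Q=\sum_{i=1}^n f_i(Q_i)\qquad\text{s.t.}\quad \sum_{i=1}^n c_iQ_i\le W,\quad Q_i\in D(i),\tag{1}$$

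where, for absolute, deviation and relative robustness respectively,

$$f_i(q)=\min\{w_iq-l_i\overline D_i,\ (r_i-s_i)\underline D_i-(c_i-s_i)q\},\tag{AR}$$

$$f_i(q)=\min\{w_i(q-\overline D_i),\ (c_i-s_i)(\underline D_i-q)\},\tag{DR}$$

$$f_i(q)=\min\left\{\frac{w_i(q-\overline D_i)}{(r_i-c_i)\overline D_i},\ \frac{(c_i-s_i)(\underline D_i-q)}{(r_i-c_i)\underline D_i}\right\}.\tag{RR}$$

Let $U_i$ be the set of *undominated* quantities: those $q\in D(i)$ with $c_iq\le W$ whose value $f_i(q)$ exceeds that of every smaller scenario. Only these need be considered. An *order* is a vector $Q\in\prod_iU_i$ that respects the budget.

Let $U_i^-$ be $U_i$ without its largest element. In each formula above, the first branch increases in $q$ and the second does not. Hence $f_i$ equals its first branch on $U_i^-$, and is affine there.

The dynamic program of [1] computes the best value $F_i(e)$ of the first $i$ items at expenditure at most $e$:

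$$F_i(e)=\max_{q\in U_i}\{F_{i-1}(e-c_iq)+f_i(q)\},\tag{2}$$

where infeasible terms are omitted. The form of (2) depends on the instance and the sets $U_i$. The prices enter only through the numbers $f_i(q)$. We now define a class of algorithms with this property.

Fix an instance, an objective, and a set $\mathcal P$ of price vectors on which the sets $U_i$ do not change. We regard each $z_Q$ as a function on $\mathcal P$. A *pure program* is a finite acyclic network with one output node. Each leaf holds an arbitrary real function on $\mathcal P$, and every other node takes the sum or the maximum of two earlier nodes. The *size* of the program is its number of maximum nodes.

Every node has a set of *candidates*. The only candidate of a leaf is its function. The candidates of a sum are the sums of one candidate from each argument, and those of a maximum are the candidates of either argument. The value of a node is the largest value of its candidates.

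**Definition.** A pure program *solves* the instance on $\mathcal P$ if, at every price vector in $\mathcal P$, each output candidate of largest value is identical on $\mathcal P$ to $z_Q$ for some optimal order $Q$.

In other words, backtracking must produce an optimal order whichever way ties are broken. The network may depend on the instance in any manner, and the time spent building it is not counted.

**Example.** Recursion (2) is a pure program of size $O(nWk)$. So are its variants that reorder the items, merge them along a tree, or discard states that are never needed on $\mathcal P$. Quantities may also be split. If $U_i^-=\{1,\dots,8\}$, we may start from one unit and treat increments of $1$, $2$ and $4$ units as three separate decisions.

The remaining sections proceed as follows. Section 3 improves on (2) for a fixed number of items. Section 4 contains the lower bound. Section 5 gives an algorithm that is not pure, and Section 6 summarizes the results. All proofs are given in the appendix.

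## 3. A fixed number of items

When $k$ is of order $W$, recursion (2) is quadratic in $W$. To improve on it, consider two items $i<j$ and an expenditure $e\in\{0,\dots,W\}$. Among the pairs $(q,q')\in U_i^-\times U_j^-$ with $c_iq+c_jq'=e$, the value $f_i(q)+f_j(q')$ is affine in $q$. Only the two pairs with the smallest and the largest $q$ are therefore needed. We call these pairs *extreme*.

### 3.1. Algorithm PAIRS

Let $n\le2m+1$ and $\Delta=W^{1/m}$, where $m\ge1$ is an integer.

1. Form a graph on the vertices $(i,q)$, $q\in U_i^-$, whose edges are the extreme pairs. Call a vertex *heavy* if its degree exceeds $\Delta$, and *light* otherwise.
2. Apply (2), allowing for each item only its heavy quantities and $\max U_i$.
3. For each light vertex $(i,q)$, fix $Q_i=q$. Allow for each other item $j$ only the neighbors of $(i,q)$ and $\max U_j$. Divide these items into two sets of at most $m$, list the partial orders of each set, and find the best affordable combination.
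4. Return the largest value found in steps 2 and 3.

**Theorem 1.** *Fix $m\ge1$ and let $n\le2m+1$. For each of the three objectives, and each $\mathcal P$ on which the sets $U_i$ are constant, PAIRS is a pure program of size $O(W^{2-1/m})$ that solves the instance on $\mathcal P$.*

The number of additions is of the same order. The saving in the exponent vanishes as $n$ grows, and the next section shows that it must.

## 4. Hard demand scenarios

Throughout this section we fix an integer $m\ge5$ and a number $0<\delta<1$, and put

$$\nu=2m+1,\qquad \mu=\lceil3/\delta\rceil .$$

All constants, including those in $O$ and $\Omega$, depend only on $m$ and $\delta$. We first build $\nu$ sets of integers, and then turn them into an instance with $n$ items.

### 4.1. Scenario values

For a large integer $h$, let $J=\{0,\dots,h-1\}$ and

$$p=\lfloor h^{(m-3)/(\mu+1)}\rfloor,\qquad T=\lceil h^{m-3}/p^{\mu}\rceil,\qquad H=p^\mu T.$$

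Then $h^{m-3}\le H\le2h^{m-3}$ and $T\ge h^{2/(\mu+1)}$. Let $\Lambda$ be a set of $g\ge1$ vectors in $\{0,\dots,p-1\}^\mu$ that all have the same Euclidean length. The squared length takes at most $\mu p^2$ values, so such a set exists for every

$$g\le p^{\mu-2}/\mu.\tag{3}$$

For $a\in\{1,\dots,\nu\}$, $j\in J$ and $\lambda\in\Lambda$, we shall choose a vector $\alpha_{aj}\in\{0,\dots,p-1\}^\mu$ and a number $\theta_{aj\lambda}\in\{0,\dots,T-1\}$. Let $x_a(j,\lambda)$ be the integer whose digits, from the most significant to the least, are

$$j,\qquad j^2,\qquad\text{the }\mu\text{ coordinates of }\lambda+\alpha_{aj},\qquad\theta_{aj\lambda}.\tag{4}$$

The radix is $M=\nu h^2$ for the digit $j^2$, it is $2\nu p$ for each of the next $\mu$ digits, and it is $\nu T$ for the last. With $Z=\nu T(2\nu p)^\mu$, we have

$$x_a(j,\lambda)=Z(Mj+j^2)+y,\qquad0\le y<Z.\tag{5}$$

No carries occur when at most $\nu$ of these integers are added, and their sum is less than

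$$L=\nu hMZ=O(h^m).$$

The set $S_a=\{x_a(j,\lambda):j\in J,\ \lambda\in\Lambda\}$ has $gh$ elements. A *plan* is a vector

$$x(\lambda,\mathbf j)=\big(x_1(j_1,\lambda),\dots,x_\nu(j_\nu,\lambda)\big),\qquad\lambda\in\Lambda,\quad\mathbf j\in J^\nu,$$

in which all coordinates use the same $\lambda$. There are $gh^\nu$ distinct plans. Each of them is the unique optimum of a linear objective, whatever the choice of $\alpha$ and $\theta$.

**Lemma 1.** *Let $h\ge2$. For every plan $x$ there is $\xi\in\mathbb R^\nu$ such that $\xi\cdot x'<\xi\cdot x$ for all $x'\in\prod_aS_a$ with $x'\ne x$ and $\sum_ax'_a=\sum_ax_a$.*

We need two further properties. A set $S$ is *$t$-thin* if it contains no sumset $A+B$ with $A,B\subset\mathbb R$ and $|A|=|B|=t$. Thinness limits the use of splitting.

A partition of $\{1,\dots,\nu\}$ is *balanced* if it has three nonempty blocks, each of size at most $m$. A *cell* is the set of vectors with prescribed coordinate sums on the three blocks of a balanced partition. For example, the vectors that use a given transition of (2) at the middle item, and have a given total, form a cell.

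**Lemma 2.** *There are constants $t\ge2$ and $C_1$ such that, for all large $h$, one can choose $\alpha$ and $\theta$ with the following properties.*

*(a) Every $S_a$ is $t$-thin.*

*(b) There is a set $V$ of $\Omega(gh^{m+1})$ plans, all with the same coordinate sum $\sigma<L$, such that no cell contains more than $C_1$ members of $V$.*

### 4.2. Covering by cells

A *set network* is an acyclic network in which each leaf holds a single vector of $\mathbb R^\nu$, and each other node forms the sumset or the union of two earlier sets. The next lemma says that a union accounts for only a bounded number of cells.

**Lemma 3.** *Let $S_1,\dots,S_\nu$ be $t$-thin, with $t\ge2$. Suppose that a set network with $\tau$ unions produces a set*

$$B\subseteq\Big\{x\in\prod_aS_a:\ \sum_ax_a=\sigma\Big\}.$$

*Then $B$ is covered by at most $(2\tau+1)t^{\nu^2}$ cells.*

### 4.3. The lower bound

Our instances have $c_i=1$ and $\overline D_i=3W$ for every item, and all other scenarios lie in $[1,W]$. The program is required to work only on the set

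$$\mathcal P_0:\qquad r_i=2,\qquad s_i=1-1/W,\qquad1<l_i<3\qquad(1\le i\le n).$$

For $\underline D_i\le q\le W$, the first branch attains the minimum in each of the three objectives. In (AR) the first branch is negative and the second is not. In (DR) and (RR) the first is less than $-1$ and the second is at least $-1$. Consequently $U_i=D(i)\setminus\{3W\}$ throughout $\mathcal P_0$, and on $U_i$ we have

$$f_i(q)=\kappa(1+l_i)(q-3W)+\beta.\tag{6}$$

Here $(\kappa,\beta)$ is $(1,3W)$ for (AR), $(1,0)$ for (DR), and $(1/(3W),0)$ for (RR).

**Theorem 2.** *For every integer $m\ge5$ and every $0<\delta<1$ there are constants $C>0$ and $W_0$ with the following property. Let $W\ge W_0$, $n\ge2m+1$ and $k\ge3$ be integers with*

$$W^{1/m}\le nk\le W^{1-2/m-\delta}.$$

*Then there is an instance with $n$ items, budget $W$ and at most $k$ scenarios per item such that, for each of the three objectives, every pure program that solves it on $\mathcal P_0$ has size at least $CnWk$.*

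Taking $m=\lceil3/\varepsilon\rceil$ and $\delta=1/m$ shows that (2) is optimal over a wide range.

**Corollary 1.** *Fix $0<\varepsilon<1/2$. For large $W$, $n\ge6/\varepsilon+3$, $k\ge3$ and $W^\varepsilon\le nk\le W^{1-\varepsilon}$, the worst-case size of a smallest pure program is $\Theta(nWk)$. The constants depend only on $\varepsilon$.*

Now fix $n$ and leave $k$ unrestricted. Let $\gamma(n)$ be the infimum of the exponents $\gamma$ such that all $n$-item instances are solved by pure programs of size $O(W^\gamma)$, on every $\mathcal P$ on which the sets $U_i$ are constant. Apply Theorem 2 with $m=\lfloor(n-1)/2\rfloor$, $k=\lfloor W^{1-2/m-\delta}/n\rfloor$ and $\delta\to0$. Apply Theorem 1 with $m=\lceil(n-1)/2\rceil$. This gives the following.

**Corollary 2.** *For every $n\ge11$ and each of the three objectives,*

$$2-\frac4{n-2}\ \le\ \gamma(n)\ \le\ 2-\frac2n .$$

The usual definition of a tropical circuit asks only for the optimal value, and says nothing about backtracking. If the circuit reads the same inputs as (2), the lower bound still applies.

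**Proposition 1.** *Consider an instance of the form described at the start of this subsection. Suppose that the leaves of a pure program are constants and entries $f_i(q)$ with $q\in U_i$, and that its output equals the optimal value of (1) throughout $\mathcal P_0$. Then the program solves the instance on $\mathcal P_0$. In particular, Theorem 2 holds for all such circuits.*

## 5. An algorithm that is not pure

Linearity can be exploited further by an algorithm that sorts intermediate values. Write $f_i(q)=\rho c_iq+b$ on $U_i^-$, and let $E=\{c_iq:q\in U_i^-\}$. With $G(v)=F_{i-1}(v)-\rho v$, the contribution of $U_i^-$ to (2) is

$$\rho e+b+\max\{G(v):\ e-v\in E\}.\tag{7}$$

### 5.1. Algorithm SORTED

For $i=1,\dots,n$, perform the following steps.

1. Sort the feasible indices $v\in\{0,\dots,W\}$ by nonincreasing $G(v)$. Cut the list into $O(\sqrt W)$ runs of length $O(\sqrt W)$.
2. For each run $R$, compute the sumset $R+E$ by the fast Fourier transform.
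3. For each $e$, find the first run with $e\in R+E$, if there is one, and scan it to evaluate (7).
4. Compare the result with the term $q=\max U_i$ of (2) to obtain $F_i(e)$.

**Theorem 3.** *Given the sets $U_i$, SORTED solves (1) with $O(nW^{3/2}\log W)$ arithmetic operations and comparisons.*

Corollary 2 gives $\gamma(n)>3/2$ for all $n\ge11$. Thus, from eleven items on, pure programs are polynomially slower than SORTED in the worst case.

## 6. Conclusion

We have shown that, in the range of Corollary 1, no pure program improves the recursion of [1] by more than a constant factor. The hard instances have unit costs, exactly linear profits, and no affordable quantity that is dominated. Table 1 collects the bounds, which hold for all three objectives.

**Table 1.** Worst-case bounds for discrete demand scenarios

| Algorithms | Range | Upper bound | Lower bound | Section |
|---|---|---|---|---|
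| Pure | as in Corollary 1 | $O(nWk)$ [1] | $\Omega(nWk)$ | 4 |
| Pure | fixed $n\ge11$, any $k$ | $O(W^{2-2/n})$ | $\Omega(W^{2-4/(n-2)-\delta})$, any $\delta>0$ | 3, 4 |
| Unrestricted | sets $U_i$ given | $O(nW^{3/2}\log W)$ | none proved here | 5 |

Two questions remain. Corollary 2 determines $2-\gamma(n)$ only up to a factor of about two. Also, our bound does not cover circuits that read inputs other than the entries $f_i(q)$ and are required to produce only the optimal value.

## Appendix A

**Proof of Theorem 1.** Fix a price vector, and let $Q$ be the lexicographically largest optimal order. Suppose that $i<j$, $Q_i\in U_i^-$ and $Q_j\in U_j^-$. If the pair $(Q_i,Q_j)$ were not extreme, we could replace it by an extreme pair of equal cost. One of the two replacements either increases the value, or keeps the value and increases $Q_i$. Both outcomes contradict the choice of $Q$.

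Hence the vertices used by $Q$ are pairwise adjacent. If none of them is light, $Q$ is considered in step 2. Otherwise it is considered in step 3. All output candidates are values of orders, so the program solves the instance.

The graph has at most $n(W+1)$ vertices and $n^2(W+1)$ edges. It therefore has $O(W/\Delta)$ heavy vertices, and step 2 takes $O(W^2/\Delta)$ operations.

For a light vertex of degree $d$, each list in step 3 has at most $(d+1)^m$ entries. Arrange the second list by expenditure, which does not depend on the prices, and form its running maxima. Add each entry of the first list to the last running maximum that it can afford, and take the maximum of the results. This takes $O((d+1)^m)$ operations. The total over all light vertices is

$$O\Big((\Delta+1)^{m-1}\sum(d+1)\Big)=O(W\Delta^{m-1}).$$

For $\Delta=W^{1/m}$, both bounds are $O(W^{2-1/m})$. □

**Proof of Lemma 1.** Let $x=x(\lambda,\mathbf j)$, and put $\xi_a=j_a/(M+2j_a)$. Then $0\le\xi_a\le1/(\nu h)$. Let $x'_a=x_a(j'_a,\lambda'_a)$, and suppose that $x'$ and $x$ have the same coordinate sum. Since there are no carries, the sums agree in each digit of (4).

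Suppose first that $\mathbf j'=\mathbf j$. The middle digits give $\sum_a\lambda'_a=\nu\lambda$. All members of $\Lambda$ have the same length, so

$$\sum_a\|\lambda'_a-\lambda\|^2=2\nu\|\lambda\|^2-2\lambda\cdot\sum_a\lambda'_a=0.$$

Hence $x'=x$.

Otherwise let $u_a=j'_a-j_a$. The first digit gives $\sum_au_a=0$, so $\sum_au_a^2\ge2$. The second digit gives $\sum_aj_au_a=-\frac12\sum_au_a^2$. By (5),

$$x'_a-x_a\le Z\big((M+2j_a)u_a+u_a^2+1\big).$$

Multiplying by $\xi_a$ and summing, we obtain

$$\frac{\xi\cdot(x'-x)}Z\le-\Big(\frac12-\frac1{\nu h}\Big)\sum_au_a^2+\frac1h\le-1+\frac2{\nu h}+\frac1h<0.\qquad\square$$

The proof of Lemma 2 uses a classical count, the quadratic case of Vinogradov's mean value theorem. We include a short proof.

**Lemma A.1.** *Let $N_b$ be the average, over $\mathbf j\in J^b$, of the number of vectors $\mathbf j'\in J^b\setminus\{\mathbf j\}$ with the same sum and the same sum of squares as $\mathbf j$. Then $N_1=0$, $N_b\le2h^{b-2}$ for $b\ge2$, and $N_b=O(h^{b-3})$ for $b\ge4$.*

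**Proof.** The first claim is clear. For the second, note that $b-2$ entries of $\mathbf j'$ determine the other two up to order.

The ratio $(N_b+1)/h^b$ is the probability that two independent uniform vectors of $J^b$ agree in both sums. This probability does not increase with $b$. Indeed, condition on the additional entries, and use that $\Pr(X-X'=z)\le\Pr(X=X')$ for independent, identically distributed $X,X'$, by the Cauchy–Schwarz inequality. It therefore suffices to show that there are $O(h^5)$ agreeing pairs for $b=4$.

Put $u=\mathbf j-\mathbf j'$ and $v=\mathbf j+\mathbf j'$. The two conditions are $\sum u_a=0$ and $\sum u_av_a=0$, and they imply $\sum_{a\le3}u_a(v_a-v_4)=0$. An agreeing pair is thus determined by $v_4$ and two orthogonal integer vectors $u',z\in[-2h,2h]^3$. We show that there are $O(h^4)$ choices of $(u',z)$.

The case $u'=0$ contributes $O(h^3)$. Otherwise $u'$ is a multiple of a primitive vector $u^0$. Let $e\le2h$ be the largest absolute entry of $u^0$, say $e=|u^0_3|$. There are $O(e^2)$ such vectors, each with $O(h/e)$ multiples in the box. The vector $z$ is determined by $(z_1,z_2)$, and

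$$u^0_1z_1+u^0_2z_2\equiv0\pmod e.$$

Since $\gcd(u^0_1,u^0_2,e)=1$, exactly $e$ pairs of residues satisfy this congruence. Hence there are $O(h^2/e)$ choices of $z$. The total is $\sum_{e\le2h}O(h^3)=O(h^4)$. □

**Proof of Lemma 2.** Choose all $\alpha_{aj}$ and $\theta_{aj\lambda}$ independently and uniformly.

(a) Let $b=2m(\mu+1)$ and $t=b^3$. For large $h$ we have $T^b\ge h^{4m}\ge L^3$.

If $|A|=|B|=t$, there are subsets $A'\subseteq A$ and $B'\subseteq B$ of size $b$ whose $b^2$ sums are distinct. To see this, take any $A'$ of size $b$ and build $B'$ greedily. At each step the new element must avoid $B'+A'-A'$, which has fewer than $b^3$ elements.

A sumset $A'+B'$ of integers in $[0,L)$ is determined by one row and one column of its addition table. There are thus at most $L^{2b}$ such sets. Condition on $\alpha$. The digits of an integer, other than the last, identify at most one pair $(j,\lambda)$ for which it can equal $x_a(j,\lambda)$. The last digits are independent, so $b^2$ given distinct integers all lie in $S_a$ with probability at most $T^{-b^2}$. Property (a) therefore fails with probability at most

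$$\nu L^{2b}T^{-b^2}\le\nu L^{-b}<1/4.$$

(b) Fix a balanced partition. Consider two plans, indexed by $(\lambda,\mathbf j)$ and $(\lambda',\mathbf j')$, and a block $A$. There are two cases.

* If $\mathbf j'_A=\mathbf j_A$, the middle digits show that the plans have the same sum on $A$ exactly when $\lambda'=\lambda$.
* If $\mathbf j'_A\ne\mathbf j_A$, equality on $A$ requires that $\mathbf j'_A$ and $\mathbf j_A$ have the same sum and the same sum of squares. Even then its probability is at most $1/H$. Indeed, choose $a\in A$ with $j'_a\ne j_a$. The variables $\alpha_{aj'_a}$ and $\theta_{aj'_a\lambda'}$ occur in only one of the two sums, and at most one of their $H$ joint values gives equality.

Different blocks involve disjoint sets of random variables. Now take $(\lambda,\mathbf j)$ uniformly at random as well. The expected number of plans that agree with $x(\lambda,\mathbf j)$ on all three block sums, counting that plan itself, is at most

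$$\prod_A\Big(1+\frac{N_{|A|}}H\Big)+g\prod_A\frac{N_{|A|}}H.\tag{A.1}$$

The first term accounts for $\lambda'=\lambda$ and the second for $\lambda'\ne\lambda$.

We have $|A|\le m$ and $H\ge h^{m-3}\ge h^2$. Lemma A.1 therefore gives $N_{|A|}=O(H)$, and the first term is $O(1)$. Since $\nu\ge11$, some block has at least four elements, and so

$$\prod_AN_{|A|}=O(h^{\nu-7})=O(h^{2m-6})=O(H^2).$$

As $g\le p^\mu\le H$, the second term of (A.1) is also $O(1)$.

For a plan $x$, let $K(x)$ be the number of plans that agree with $x$ on all three block sums, added over the at most $3^\nu$ balanced partitions. We have shown that the average of $K$ over the plans has expectation $O(1)$. By Markov's inequality, there is a constant $C_1$ such that this average is at most $C_1/2$ with probability at least $1/2$. Fix $\alpha$ and $\theta$ for which this holds together with (a).

At least half of the plans then satisfy $K(x)\le C_1$. Their coordinate sums are integers in $[0,L)$, so at least

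$$\frac{gh^{2m+1}}{2L}=\Omega(gh^{m+1})$$

of them share a sum $\sigma$. Let $V$ be the set of these plans. A cell that contains some $x\in V$ contains at most $K(x)\le C_1$ plans. □

**Proof of Lemma 3.** Say that a finite set $X\subset\mathbb R^\nu$ *owns* coordinate $a$ if its members take at least $t$ values in that coordinate. We use the following fact, which follows from thinness and from the fixed coordinate sum on $B$.

(∗) If $X$ and $Y$ are nonempty and $X+Y\subseteq B$, then they own no common coordinate, and all members of $X$ have the same coordinate sum.

Expand the sums in the network. The output, and each of the $2\tau$ arguments of the unions, then becomes a *term*

$$v+X_1+\dots+X_r,\qquad r\ge0,$$

where $v$ is a vector and the $X_b$ are sets produced at union nodes, possibly with repetition. We attach a *context* $Y$ to each term. The context of the output is $\{0\}$. The context of either argument of a union that produces $X$ is $\{y:X+y\subseteq B\}$. In all cases the sum of a term and its context is contained in $B$. Call this sum

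$$R=v+X_1+\dots+X_r+Y$$

*regular* if it is nonempty and none of $X_1,\dots,X_r,Y$ owns more than $m$ coordinates.

We claim that every $x\in B$ lies in a regular sum. Start at the output, whose context owns nothing. Suppose that $x=v+x^1+\dots+x^r+y$ lies in the current sum, with $x^b\in X_b$, and that the current context owns at most $m$ coordinates. If the sum is not regular, some $X_b$ owns at least $m+1$ coordinates. Move to an argument of its union node that contains $x^b$. The new context contains $x-x^b$, so $x$ lies in the new sum. By (∗), the new context owns at most $\nu-(m+1)=m$ coordinates. The network is acyclic, so the process ends at a regular sum.

It remains to cover a regular sum $R$ by $t^{\nu^2}$ cells. By (∗), different summands own disjoint sets of coordinates. Take the nonempty ones among these sets as blocks, and make every remaining coordinate a block by itself. Each block has at most $m$ elements. We show that the sum over each block takes at most $t^\nu$ values on $R$.

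Let $A$ be the block owned by a summand $X$, and let $X'$ be the sum of the other summands. For $x\in X$ and $x'\in X'$, fact (∗) gives

$$\sum_{a\in A}(x_a+x'_a)=\text{constant}-\sum_{a\notin A}x_a+\sum_{a\in A}x'_a .$$

Each of the $\nu$ coordinates on the right takes fewer than $t$ values. This holds by the definition of $A$ for the first sum, and by (∗) for the second. The block sum thus takes at most $t^\nu$ values.

Now let $a$ be a coordinate that no summand owns. Add the summands one at a time. If no partial sum owns $a$, then $R$ takes fewer than $t$ values in this coordinate. Otherwise the first partial sum that owns $a$ takes fewer than $t^2$ values there. By (∗), the sum of the remaining summands takes fewer than $t$. Hence $R$ takes fewer than $t^3\le t^\nu$ values.

There are at most $\nu$ blocks, so the list of block sums takes at most $t^{\nu^2}$ values on $R$. There are at least three blocks, since $\nu>2m$. While there are four or more, merge the two smallest. Their combined size is at most $\nu/2$, and hence at most $m$. We end with a balanced partition, and $R$ is covered by at most $t^{\nu^2}$ of its cells. □

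**Proof of Theorem 2.** We choose the parameters, define the instance, and convert a pure program into a set network.

*Parameters.* Let $h=\lfloor c_0W^{1/m}\rfloor$. Since $L=O(h^m)$, we can choose the constant $0<c_0\le1/(6\nu)$ so that

$$(\nu+1)^{\nu+1}L\le W/2.$$

Put $K_0=\lfloor n/\nu\rfloor(k-2)$. Then $K_0\ge nk/(6\nu)\ge h$. With $g=\lfloor K_0/h\rfloor\ge1$, we have

$$nk/(12\nu)\le gh\le K_0 .$$

The hypothesis on $nk$ gives $g=O(h^{m-3-m\delta})$. On the other hand, $3/(\mu+1)\le\delta$ gives $p^{\mu-2}=\Omega(h^{m-3-(m-3)\delta})$. Thus (3) holds for large $W$. Take the sets $S_a$, the sum $\sigma$ and the set $V$ from Lemma 2. Then

$$|V|=\Omega(gh\cdot h^m)=\Omega(nWk).\tag{A.2}$$

*The instance.* Divide the items into $\nu$ groups of at least $\lfloor n/\nu\rfloor$ items each. Distribute the $gh$ elements of $S_a$ among the items of group $a$, giving at most $k-2$ to each item. Put

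$$o_a=L\big((\nu+1)^\nu+(\nu+1)^{a-1}\big),\qquad\sigma^*=\sigma+\sum_ao_a .$$

Then $\sigma^*<(\nu+1)^{\nu+1}L\le W/2$. Also $n\le W/2$ for large $W$. Let $\underline D_i=1$ for $i\ge2$, and $\underline D_1=W-\sigma^*-(n-1)\ge1$. For an item $i$ of group $a$, set $c_i=1$ and

$$D(i)=\{\underline D_i,\ 3W\}\cup\{\underline D_i+o_a+x:\ x\in S_a\text{ was given to }i\}.$$

All scenarios other than $3W$ lie in $[1,W]$, because $o_a+x\le\sigma^*$. Hence (6) applies.

Call an order *tight* if it spends exactly $W$, that is, if $\sum_i(Q_i-\underline D_i)=\sigma^*$. In a tight order, let $n_a$ be the number of items of group $a$ with $Q_i>\underline D_i$. Each such item contributes at least $L(\nu+1)^\nu$, so $\sum_an_a\le\nu$. The chosen elements of the sets $S_a$ therefore add up to less than $L$. Reducing modulo $L$ shows that they add up to $\sigma$, and hence $\sum_an_ao_a=\sum_ao_a$. Dividing by $L$ and comparing digits in base $\nu+1$ gives $n_a=1$ for every $a$.

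It follows that tight orders correspond one to one to the vectors $x\in\prod_aS_a$ with coordinate sum $\sigma$. Under this correspondence, the total quantity ordered in group $a$ is $x_a$ plus a constant.

*From a program to a set network.* Take a pure program of size $\tau$ that solves the instance on $\mathcal P_0$. Restrict the prices to $l_i=2+\xi_a$ for the items $i$ of group $a$, where $\xi\in(-1,1)^\nu$. By (6),

$$z_Q(\xi)=\kappa\sum_a(3+\xi_a)\sum_{i\in\text{group }a}(Q_i-3W)+n\beta .\tag{A.3}$$

At $\xi=0$, the optimal orders are exactly the tight ones.

Evaluate the program at $\xi=0$, and replace each maximum whose two arguments have different values by its larger argument. By induction, the candidates that remain at a node are exactly those that attain its value at $\xi=0$. In particular, every remaining output candidate is $z_Q$ for a tight order $Q$.

We claim that $z_Q$ remains whenever $Q$ corresponds to a plan $x\in V$. Take $\xi$ from Lemma 1, and consider the prices $\eta\xi$ for a small $\eta>0$. Orders that are not tight are still not optimal at these prices. Among the tight orders, $Q$ is the unique optimum by (A.3) and Lemma 1. The original program therefore has $z_Q$ as an output candidate. This candidate attains the optimal value at $\xi=0$, so it remains.

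For a function $\varphi$ of $\xi$, define $\Phi(\varphi)\in\mathbb R^\nu$ by

$$\Phi(\varphi)_a=\frac2\kappa\big(\varphi(\mathbf e_a/2)-\varphi(0)\big),$$

where $\mathbf e_a$ is the $a$th unit vector. The map $\Phi$ is linear. By (A.3), for a tight order $Q$ the vector $\Phi(z_Q)$ is the corresponding $x$ plus a fixed vector.

Apply $\Phi$ to the leaves of the reduced program, read sums as sumsets and maxima as unions, and subtract the fixed vector at the output. The result is a set network with at most $\tau$ unions. It produces a set $B$ with

$$V\subseteq B\subseteq\Big\{x\in\prod_aS_a:\ \sum_ax_a=\sigma\Big\}.$$

Lemmas 2 and 3 give $|V|\le C_1(2\tau+1)t^{\nu^2}$. Together with (A.2), this yields $\tau=\Omega(nWk)$. □

**Proof of Proposition 1.** By (6), all candidates are affine functions of $l=(l_1,\dots,l_n)$. The optimal value $F(l)=\max_Qz_Q(l)$ is convex on the open box $(1,3)^n$.

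Let $\varphi$ be an output candidate that attains the maximum at $l^0$. Then $\varphi\le F$ on the box, with equality at $l^0$. The gradient of $\varphi$ is thus a subgradient of $F$ at $l^0$, and so it is a convex combination of the gradients of the functions $z_Q$ with $Q$ optimal at $l^0$. In other words,

$$\partial\varphi/\partial l_i=\kappa(\bar Q_i-3W)\qquad(1\le i\le n),$$

where $\bar Q$ is a convex combination of optimal orders. In particular $1\le\bar Q_i\le W$ and $\sum_i\bar Q_i\le W$.

The candidate $\varphi$ is a constant plus a sum of entries. An entry $f_i(q)$ contributes $\kappa(q-3W)\le-2\kappa W$ to the $i$th derivative and nothing to the others. That derivative lies in $(-3\kappa W,-2\kappa W]$, so $\varphi$ contains exactly one entry of item $i$. Hence $\bar Q_i\in U_i$ for every $i$, and $\bar Q$ is an order.

This order is optimal at $l^0$, because $z_Q(l^0)$ is affine in $Q$. The functions $\varphi$ and $z_{\bar Q}$ have the same gradient and the same value at $l^0$, so they are identical. □

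**Proof of Theorem 3.** The maximum in (7) is attained by the first index $v$ in the sorted list with $e-v\in E$. That index lies in the first run $R$ with $e\in R+E$, so step 3 is correct.

For each item, step 1 takes $O(W\log W)$ operations. Step 2 consists of $O(\sqrt W)$ convolutions of length $O(W)$. Step 3 takes $O(\sqrt W)$ operations for each $e$, and step 4 takes $O(W)$ in all. The total per item is $O(W^{3/2}\log W)$. Recording the maximizing indices yields an optimal order. □
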